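# Sharpening by Elimination: Short Proofs for Self-Improvement in Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. (2024) model self-improvement as *sharpening*: training a language model to concentrate on its own most likely responses. They prove that supervised fine-tuning (SFT) on best-of-$N$ responses is minimax optimal under a coverage condition, and that reinforcement learning with exploration can do without that condition. How much machinery do these results need?

We give short, self-contained proofs of the four theorems behind them. The lower bound follows from a coupling, and the SFT guarantee from counting wrong labels. The guarantee for direct preference optimization (DPO) follows from Occam's razor, and the exploration guarantee from one exponential inequality and the pigeonhole principle. Two bounds improve along the way. The lower bound no longer gives up a logarithmic factor, and the sample complexity of DPO no longer depends on the margin.

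## 1 Introduction

A language model can score a response easily even when finding its highest-scoring response is hard. Huang et al. (2024), henceforth [H+], ask how many sampled and scored responses suffice to train a model that produces the highest-scoring ones directly.

Their main result has two parts. The optimality of SFT consists of a lower bound and an upper bound, their Theorems 3.1 and 4.1. The analysis of reinforcement learning (RLHF) consists of an offline guarantee and an online one, their Theorems 4.2 and 4.3. We prove all four and keep their numbering.

### 1.1 Our Perspective: Ruling Out Bad Models

The offline analyses in [H+] first solve an estimation problem, for a density or a reward, and then convert the estimation error into sharpness. Estimation can be skipped.

> **Elimination.** Each algorithm selects a model that fits the data at least as well as an ideal model in the class. Fix a bad model, show that it rarely fits this well, and take a union bound.

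For SFT, the number of wrong labels separates a bad model from the ideal one. For DPO, a single example with nonzero loss does so.

### 1.2 Contributions

**Fundamental limits (Section 3).** In the hard instance of [H+], each unsuccessful sample excludes a candidate answer, and the proof tracks a posterior and conditions on sample counts. In ours, unsuccessful samples are decoys that carry no information. One first-moment computation then covers both adaptive and non-adaptive sampling.

**SFT-Sharpening (Section 4.1).** The proof in [H+] imports a Hellinger guarantee for maximum likelihood estimation and applies data processing. Ours needs only the moment generating function of a binomial. It uses no distance between distributions.

**RLHF-Sharpening (Section 4.2).** For DPO, we dispense with the regret decomposition, tail and fourth-moment lemmas, truncation and Bernstein's inequality. One assumption also becomes unnecessary. For exploration, [H+] combine an imported regret inequality with the Freedman and Azuma–Hoeffding inequalities. We prove one exponential inequality and use it at one round.

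We do not revisit the supplementary results of [H+] on hardness, linear softmax models, the adaptive SFT algorithm, or DPO with approximate maximizers.

### 1.3 Related Work

The framework, algorithms and original theorems are those of [H+]. Among later works, Tomihari and Sato (2026) give an analogue of Theorem 4.1 for distilling a power distribution. Fu et al. (2026) study iterated self-rewarding, with a lower bound that suppresses logarithms and a DPO bound that depends on the margin. Closest to our DPO analysis, Cao et al. (2026) also use the fact that the optimal model has zero empirical loss. They proceed through a Bernstein-type bound under bounded log-ratios.

Our tools are classical. The prompt distribution in the lower bound is that of [H+] and goes back to Ehrenfeucht et al. (1989). Controlling a likelihood comparison by an explicit test is an idea of Neyman and Pearson (1933), Chernoff (1952) and Schwartz (1965). The consistency argument for DPO is that of Blumer et al. (1987). The exploration proof keeps the optimism decomposition and the AM–GM step of Xie et al. (2024), and uses the exponential-moment method as in Zhang (2006). It is a streamlining of the known argument.

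**Notation.** Prompts $x\in\mathcal X$ are drawn from $\mu$, and responses lie in a finite set $\mathcal Y$. A model is a conditional distribution $\pi(y\mid x)$, and $b$ is the base model. Under $\mathbb E_\pi$ we draw $x\sim\mu$ and $y\sim\pi(\cdot\mid x)$. Under $\mathbb E_{\pi,b}$ we also draw $y'\sim b(\cdot\mid x)$, independently given $x$. Throughout, $\epsilon,\delta,\rho\in(0,1)$. The model class $\Pi$ is finite unless stated otherwise, and $L=\log(|\Pi|/\rho)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 2 Sharpening Algorithms

### 2.1 SFT-Sharpening

For each of $n$ independent prompts $x_i$, draw $N$ responses from $b(\cdot\mid x_i)$ and let $y_i$ be one with the largest probability under $b$. Write $\pi_N$ for the conditional law of $y_i$. The algorithm returns
$$\hat\pi\in\arg\max_{\pi\in\Pi}\prod_{i=1}^n\pi(y_i\mid x_i).$$

### 2.2 RLHF-Sharpening

Let $\mathrm{KL}(\pi\|\pi')=\mathbb E_\pi[\log(\pi/\pi')]$. For $\beta>0$, the objective is $J_\beta(\pi)=\mathbb E_\pi[\log b]-\beta\,\mathrm{KL}(\pi\|b)$. Define $\pi_\beta(y\mid x)\propto b(y\mid x)^{1+1/\beta}$. Since $\beta\log\pi_\beta-(1+\beta)\log b$ depends only on $x$,
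$$J_\beta(\pi_\beta)-J_\beta(\pi)=\beta\,\mathrm{KL}(\pi\|\pi_\beta).\tag{1}$$
For the same reason, the *residual* of $\pi$ on a triple $z=(x,y,y')$ has two equal forms:
$$\begin{aligned}\Delta_\pi(z)&=\beta\log\frac{\pi(y\mid x)}{b(y\mid x)}-\beta\log\frac{\pi(y'\mid x)}{b(y'\mid x)}-\log\frac{b(y\mid x)}{b(y'\mid x)}\\&=\beta\log\frac{\pi(y\mid x)}{\pi_\beta(y\mid x)}-\beta\log\frac{\pi(y'\mid x)}{\pi_\beta(y'\mid x)}.\end{aligned}\tag{2}$$

Reward-based DPO (Rafailov et al., 2023; Gao et al., 2024) draws $n$ independent triples, with both responses from $b$. It returns a minimizer $\hat\pi$ of $\sum_i\Delta_\pi(z_i)^2$ over $\Pi$. A model that gives an observed response probability zero has infinite loss.

## 3 The Statistical Framework

### 3.1 Sharpness and Sample Complexity

Let $Y^\star(x)=\arg\max_y b(y\mid x)$, and say that a response *misses* if it lies outside this set. Define the error and the coverage coefficient by
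$$\mathrm{err}_\delta(\pi)=\mathbb P_{x\sim\mu}\big[\pi(Y^\star(x)\mid x)\le1-\delta\big],\qquad C_{\rm cov}=\mathbb E_{x\sim\mu}\left[\frac1{b(Y^\star(x)\mid x)}\right].$$
A model with $\mathrm{err}_\delta(\pi)\le\epsilon$ is $(\epsilon,\delta)$-sharpened in the sense of [H+].

A *sample-and-evaluate* algorithm sees $n$ prompts from $\mu$, $N$ responses from $b$ for each prompt, and the probabilities of those responses under $b$. Its sample complexity is $m=nN$.

### 3.2 Fundamental Limits

**Theorem 3.1 (Lower bound).** *Fix $C\ge1$ and integers $d\ge1$ and $K\ge4/(1-\epsilon)$. There are a prompt distribution and a class $\Pi$ of $K^d$ models, each with unique maximizers and $C_{\rm cov}\le2C$, for which the following holds. Every sample-and-evaluate algorithm with $\mathbb E[\mathrm{err}_{1/2}(\hat\pi)]\le\epsilon$ for all $b\in\Pi$ has*
$$m\ge\frac{(1-\epsilon)\,Cd}{16\,\epsilon^2}.$$

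Take $K=\lceil4C/(\epsilon(1-\epsilon))\rceil$. For $\epsilon$ bounded away from $1$, this gives the statement of [H+]:
$$\log|\Pi|\asymp d\big(1+\log(C/\epsilon)\big),\qquad m\gtrsim\frac{C\log|\Pi|}{\epsilon^2(1+\log(C/\epsilon))}.$$
Their proof takes $\epsilon\le1/16$. Some restriction near $1$ is unavoidable, because guessing the base model at random succeeds once $\epsilon\ge1-1/|\Pi|$.

For $\epsilon\le1/2$ we may instead take $K=8$, which gives the stronger bound $m\gtrsim C\log|\Pi|/\epsilon^2$.

## 4 Analysis of the Algorithms

### 4.1 Analysis of SFT-Sharpening

**Theorem 4.1 (SFT).** *Suppose $N\ge N^\star\log(2/\delta)$ for some $N^\star\ge1$, and $\pi_N\in\Pi$. For every $n$, with probability at least $1-\rho$, SFT-Sharpening satisfies*
$$\mathrm{err}_\delta(\hat\pi)\le\frac{24L}{\delta n}+\frac{C_{\rm cov}}{N^\star}.\tag{3}$$
*In particular, $n=\lceil48L/(\delta\epsilon)\rceil$ and $N^\star=2C_{\rm cov}/\epsilon$ give error at most $\epsilon$. For $|\Pi|\ge2$, the resulting sample complexity is*
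$$m\lesssim\frac{C_{\rm cov}\log(|\Pi|/\rho)\log(2/\delta)}{\delta\epsilon^2}.$$

**Remark 4.1 (The minimax rate).** Given a class of possible base models, run the algorithm over their best-of-$N$ versions. Integrating the tail bound (3) gives
$$\mathbb E[\mathrm{err}_{1/2}(\hat\pi)]\le\frac{48(1+\log|\Pi|)}{n}+\frac{C_{\rm cov}}{N^\star}.$$
So $m\lesssim C_{\rm cov}\log|\Pi|/\epsilon^2$ suffices. This matches Theorem 3.1 with $K=8$ up to an absolute constant.

### 4.2 Analysis of RLHF-Sharpening

Both RLHF algorithms aim at $\pi_\beta$, which is sharp under the following condition.

**Assumption 4.1 (Margin).** *For some $\gamma\in(0,1]$, every $x\in\operatorname{supp}\mu$ and $y'\notin Y^\star(x)$ satisfy $\max_y b(y\mid x)\ge(1+\gamma)\,b(y'\mid x)$.*

Indeed, put $p=\max_y b(y\mid x)$. Comparing the unnormalized mass of $\pi_\beta$ outside $Y^\star(x)$ with its mass inside gives
$$1-\pi_\beta(Y^\star(x)\mid x)\le\frac{(p/(1+\gamma))^{1/\beta}}{p^{1/\beta}\,b(Y^\star(x)\mid x)}\le\frac{e^{-\gamma/(2\beta)}}{b(Y^\star(x)\mid x)}.\tag{4}$$
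This is our only use of the margin.

#### 4.2.1 Direct Preference Optimization

**Theorem 4.2 (DPO).** *Suppose Assumption 4.1 holds, $\pi_\beta\in\Pi$, and $\mathbb E_\pi[\pi/b]\le C_{\rm conc}$ for all $\pi\in\Pi$. With probability at least $1-\rho$, DPO satisfies*
$$\mathrm{err}_\delta(\hat\pi)\le\frac1\delta\left(2\sqrt{\frac{C_{\rm conc}L}{n}}+C_{\rm cov}\,e^{-\gamma/(2\beta)}\right).$$
*In particular, if $\beta\le\gamma/\big(2\log(2C_{\rm cov}/(\epsilon\delta))\big)$, the error is at most $\epsilon$ with*
$$m=2\left\lceil\frac{16\,C_{\rm conc}\log(|\Pi|/\rho)}{\delta^2\epsilon^2}\right\rceil.$$

The bound in [H+] is $\widetilde O\big(C_{\rm conc}\log^3(C_{\rm loss}|\Pi|/\rho)/(\gamma\delta\epsilon)^2\big)$, where $C_{\rm conc}\ge C_{\rm cov}$ and $C_{\rm loss}$ is a second concentrability parameter. They leave open whether this dependence on $\gamma$ is necessary. Theorem 4.2 shows that for finite classes the margin affects only the choice of $\beta$.

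**Remark 4.2 (Range of $\beta$).** [H+] write $\beta\lesssim\gamma\delta\epsilon$, suppressing a factor $\log C_{\rm conc}$ that appears in their appendix. Our range contains all $\beta\le\gamma\delta\epsilon/(2\log(eC_{\rm conc}))$. Some dependence on coverage is needed. If $b$ gives weight $2$ to one response and weight $1$ to $M$ others, then for fixed $\beta$ the mass of $\pi_\beta$ on the maximizer tends to zero as $M\to\infty$.

#### 4.2.2 Exploration

Here the learner may sample from its own models and evaluate $b$ on any response, and $\Pi$ may be infinite.

**Assumptions.** Suppose $b(y\mid x)\ge e^{-R}$ everywhere, with $R\ge1$. Fix a number of rounds $T$. Let $S\ge1$ be an upper bound on the *sequential extrapolation coefficient* (Xie et al., 2023, 2024):
$$\sup_{\pi^1,\dots,\pi^T\in\Pi}\ \sum_{t=1}^T\frac{\big(\mathbb E_{\pi^t,b}[\Delta_{\pi^t}]\big)^2}{\max\big\{R^2,\ \sum_{i=1}^{t-1}\mathbb E_{\pi^i,b}[\Delta_{\pi^t}^2]\big\}}\le S.\tag{5}$$
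Suppose $\Pi$ has an $\eta$-net of size $\mathcal N$ for the distance $\sup_{x,y}|\log(\pi/\pi')|$, and put $L_T=\log(2\mathcal NT/\rho)$. For a finite class, take $\eta=0$ and $\mathcal N=|\Pi|$.

**Algorithm (XPO).** Set $B=(1+\beta)R$ and $\alpha=\frac\beta B\sqrt{L_T/(ST)}$. Let $\Pi_0$ consist of the models in $\Pi$ whose probabilities are all at least $e^{-B/\beta}$. Start from $\pi^0=b$. In round $t=1,\dots,T$, draw $x_t\sim\mu$, $y_t\sim\pi^{t-1}(\cdot\mid x_t)$ and $y'_t\sim b(\cdot\mid x_t)$, and compute
$$\pi^t\in\arg\min_{\pi\in\Pi_0}\sum_{i=1}^t\Big(\alpha\log\pi(y_i'\mid x_i)+B^{-2}\Delta_\pi(z_i)^2\Big).\tag{6}$$
Return the iterate $\hat\pi$ with the largest $J_\beta$.

**Theorem 4.3 (Exploration).** *In this setting, suppose Assumption 4.1 holds, $\beta\le\gamma/(2\log(2|\mathcal Y|/\delta))$, $\pi_\beta\in\Pi$, and $T\ge L_T$. With probability at least $1-\rho$, XPO satisfies*
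$$\mathrm{err}_\delta(\hat\pi)\le\frac6\delta\left(\frac{72R}\beta\sqrt{\frac{SL_T}T}+17\eta\sqrt{ST}\right).$$
*In particular, the error is at most $\epsilon$ when $T\gtrsim R^2SL_T/(\beta\delta\epsilon)^2$ and $\eta\lesssim\delta\epsilon/\sqrt{ST}$, with suitable constants. For the largest permitted $\beta$, the sample complexity is*
$$m=2T=\widetilde O\left(\frac{R^2S\log(\mathcal N/\rho)\log^2(2|\mathcal Y|/\delta)}{\gamma^2\delta^2\epsilon^2}\right).$$

This is the formal version of the theorem, given in the appendix of [H+]. It involves no coverage coefficient.

**Remark 4.3 (Conventions).** Objective (6) is the one minimized in the proof in [H+]. Their pseudocode prints the squared term with a different sign and scale. That proof also uses $|\log(\pi/b)|\le R$ for all $\pi\in\Pi$, which does not follow from the bound on $b$. When it holds, $\Pi_0=\Pi$. Otherwise, passing to $\Pi_0$ supplies the needed boundedness without using samples; Cao et al. (2026) note a similar restriction. Like [H+], we absorb lower-order terms by treating $S$ as at least $1$, and we do not charge for the final comparison of $J_\beta$ values.

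## 5 Conclusion

The central guarantees for sharpening follow from elementary arguments. These also determine the minimax rate at $\delta=1/2$ up to constants. Two questions remain.

- *Dependence on $\delta$.* Our SFT bound keeps the factor $1/\delta$, whose necessity [H+] ask about.
- *Inexact optimization.* Our DPO argument uses exact minimization over a finite class, as the original theorem does. It would be useful to know when a margin-free sample bound survives approximate minimization.

# Appendix: Proofs

## A Proofs from Section 3.2

**Proof of Theorem 3.1.** Put $w=2\epsilon/(1+\epsilon)$ and $M=\lceil C/w\rceil\ge2$. Prompt $0$ has mass $1-w$, and each prompt $i\in\{1,\dots,d\}$ has mass $w/d$. The responses are $K$ *candidates* and $3(M-1)$ *decoys*.

There is one model for each sequence of candidates $\theta=(\theta_1,\dots,\theta_d)$. At prompt $i\ge1$, it gives probability $1/M$ to $\theta_i$ and $1/(3M)$ to each decoy. At prompt $0$, all models return the same fixed decoy. Maximizers are unique, and $C_{\rm cov}=1-w+wM\le2C$.

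Draw $\theta$ uniformly. Call a query at prompt $i$ a *hit* if it returns $\theta_i$. Let $H_i$ count these hits, and put $H=\sum_iH_i$. The prompts, the locations of the hits, the decoys drawn and the algorithm's coins can all be generated independently of $\theta$. Condition on them and on $(\theta_j)_{j\ne i}$.

If $H_i=0$, the observed responses and probabilities are the same for all $K$ values of $\theta_i$. So is the output, which gives mass above $1/2$ to at most one candidate at prompt $i$. Hence
$$\mathbb P\big[\hat\pi(\theta_i\mid i)>\tfrac12\big]\le\frac1K+\mathbb P[H_i\ge1]\le\frac1K+\mathbb E[H_i].$$
Summing over prompts gives $\epsilon\ge w\,(1-1/K-\mathbb E[H]/d)$. Since $\epsilon/w=(1+\epsilon)/2$ and $1/K\le(1-\epsilon)/4$,
$$\mathbb E[H]\ge(1-\epsilon)d/4.\tag{7}$$
Each query is a hit with probability $w/M\le4\epsilon^2/C$. So $\mathbb E[H]\le4m\epsilon^2/C$, and the theorem follows. ∎

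**Remark A.1 (Generalized lower bounds).** The same instance gives the extensions in the appendix of [H+]. For $p\ge1$, take $M=\lceil Cw^{-1/p}\rceil$. The $L^p(\mu)$ norm of $1/b(Y^\star(x)\mid x)$ is then at most $3C$, and (7) gives $m\gtrsim(1-\epsilon)Cd/\epsilon^{1+1/p}$.

If the number of responses per prompt is adaptive, generate the randomness in advance for all possible queries. A run with no hit at prompt $i$ is still unchanged when $\theta_i$ changes, so (7) holds. Each query hits with conditional probability at most $1/M$, so
$$\mathbb E[m]\ge M\,\mathbb E[H]\gtrsim(1-\epsilon)Cd/\epsilon^{1/p}.$$
Decoys at prompts $i\ge1$ have one third of the top probability. Both bounds therefore persist if every response with at least half the top probability is accepted.

## B Proofs from Section 4.1

**Proof of Theorem 4.1.** Call $x$ *covered* if $b(Y^\star(x)\mid x)\ge1/N^\star$. By Markov's inequality, the uncovered prompts have mass at most $C_{\rm cov}/N^\star$. At a covered prompt, $\pi_N$ misses with probability at most $e^{-N/N^\star}\le\delta/2$.

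Fix $\pi\in\Pi$ whose error exceeds the right side of (3). Let $U$ be the set of covered prompts at which $\pi$ misses with probability at least $\delta$. Then $s:=n\delta\mu(U)>24L$.

Let $k$ count the training examples with $x_i\in U$ and $y_i\notin Y^\star(x_i)$. Write $Q$ for the true law of the training set, and $P$ for its law if the labels came from $\pi$. The count $k$ is binomial, with mean at most $s/2$ under $Q$ and at least $s$ under $P$. Any binomial satisfies $\mathbb E[\lambda^k]\le e^{(\lambda-1)\mathbb E[k]}$ for $\lambda>0$. Thus $W=(3/2)^ke^{-7s/24}$ satisfies
$$\mathbb E_Q[W]\le e^{s/4-7s/24}=e^{-s/24},\qquad\mathbb E_P[1/W]\le e^{7s/24-s/3}=e^{-s/24}.$$

The algorithm can select $\pi$ only on the event $A$ that its likelihood is at least that of $\pi_N$. On $A$, we have $Q\le P$ as measures. Since $W+1/W\ge2$,
$$Q(A)\le\tfrac12\mathbb E_Q\big[(W+1/W)\mathbf 1_A\big]\le\tfrac12\big(\mathbb E_Q[W]+\mathbb E_P[1/W]\big)\le e^{-s/24}\le\frac\rho{|\Pi|}.$$
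A union bound over $\pi$ finishes the proof. ∎

**Remark B.1 (Approximate maximizers).** The proof is unchanged if $Y^\star(x)$ is replaced, in both the error and the coverage coefficient, by $\{y:b(y\mid x)\ge(1-\tau)\max_{y'}b(y'\mid x)\}$. The bound also holds for all $\tau\in[0,1)$ simultaneously, as in the appendix of [H+]. For each model that violates it for some $\tau$, run the argument with one such $\tau$.

## C Proofs from Section 4.2

### C.1 Proof of Theorem 4.2

For $\pi\in\Pi$, let $h_\pi=\pi/\pi_\beta$. The bound on $\mathbb E_\pi[\pi/b]$ ensures that, for almost every prompt, each model is supported where $b$, and hence $\pi_\beta$, is positive. Define
$$p(\pi)=\mathbb P_{b,b}\big[h_\pi(x,y)\ne h_\pi(x,y')\big].$$
By (2), $\pi_\beta$ has zero loss, so $\hat\pi$ has zero loss too. Also by (2), a fixed $\pi$ has zero loss with probability at most $(1-p(\pi))^n\le e^{-np(\pi)}$. A union bound gives $p(\hat\pi)\le L/n$ with probability at least $1-\rho$.

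Fix such a $\hat\pi$, write $h=h_{\hat\pi}$, and suppress the argument $x$. Given $x\sim\mu$, independently draw $u\sim\hat\pi$, $v\sim\pi_\beta$ and $y'\sim b$. By Cauchy–Schwarz,
$$\mathbb P[h(u)\ne h(y')]=\mathbb E_{b,b}\left[\frac{\hat\pi(y)}{b(y)}\mathbf 1\{h(y)\ne h(y')\}\right]\le\sqrt{C_{\rm conc}L/n}.$$
The same bound holds with $v$ in place of $u$, because $\pi_\beta\in\Pi$.

Among all events, $\{h>1\}$ is the one whose probability under $\hat\pi$ most exceeds its probability under $\pi_\beta$. Therefore
$$\begin{aligned}\mathbb P[u\text{ misses}]-\mathbb P[v\text{ misses}]&\le\mathbb P[h(u)>1]-\mathbb P[h(v)>1]\\&\le\mathbb P[h(u)\ne h(v)]\le2\sqrt{C_{\rm conc}L/n}.\end{aligned}$$
By (4), $\mathbb P[v\text{ misses}]\le C_{\rm cov}e^{-\gamma/(2\beta)}$. By Markov's inequality, $\mathrm{err}_\delta(\hat\pi)\le\mathbb P[u\text{ misses}]/\delta$. ∎

### C.2 Proof of Theorem 4.3

**Normalization.** The hypotheses give $\beta\le1$, so $R\le B\le2R$. The normalizing constant of $\pi_\beta$ is at most $1$. Hence $\pi_\beta\ge b^{1+1/\beta}\ge e^{-B/\beta}$, and $\pi_\beta\in\Pi_0$. It follows that $f_\pi=\frac\beta B\log(\pi/\pi_\beta)$ takes values in $[-1,1]$ for every $\pi\in\Pi_0$.

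Put $a=\sqrt{L_T/(ST)}\le1$. For any $f:\mathcal X\times\mathcal Y\to[-1,1]$, define
$$\partial f=f(x,y)-f(x,y'),\qquad\ell_f=af(x,y')+(\partial f)^2,\qquad g_f=af(x,y')+\tfrac12(\partial f)^2-\tfrac{a^2}8.$$
By (2), $\Delta_\pi=B\,\partial f_\pi$. So (6) minimizes $\sum_{i\le t}\ell_{f_\pi}(z_i)$, and this sum is zero at $\pi_\beta$. Writing $f_t=f_{\pi^t}$, we obtain
$$\sum_{i\le t}\ell_{f_t}(z_i)\le0.\tag{8}$$

**An exponential inequality.** We have $\ell_f\ge-1$ and $\ell_f^2\le2a^2+8(\partial f)^2$. Since $e^{-u}\le1-u+u^2$ for $u\ge-1$, it follows that $e^{-\ell_f/16}\le1-g_f/16$. For fixed $f$, the conditional mean of $e^{-\ell_f(z_i)/16}$ given the past is therefore at most $\exp(-\mathbb E_{\pi^{i-1},b}[g_f]/16)$. Iterating,
$$\mathbb E\exp\Big(\tfrac1{16}\sum_{i\le t}\big(\mathbb E_{\pi^{i-1},b}[g_f]-\ell_f(z_i)\big)\Big)\le1.$$

Apply Markov's inequality and a union bound over $t\le T$ and the $\mathcal N$ functions $f_\pi$ from the net, clipped to $[-1,1]$. Every $f_\pi$ with $\pi\in\Pi_0$ is uniformly within $\eta'=\beta\eta/B$ of one of these. Such a perturbation changes $\ell_f$ by at most $9\eta'$ and $g_f$ by at most $5\eta'$. So, with probability at least $1-\rho$, all $\pi\in\Pi_0$ and $t\le T$ satisfy
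$$\sum_{i\le t}\mathbb E_{\pi^{i-1},b}[g_{f_\pi}]\le\sum_{i\le t}\ell_{f_\pi}(z_i)+16L_T+14t\eta'.$$
Take $\pi=\pi^t$, use (8), and divide by $at$. With $D_t=\sum_{i=0}^{t-1}\mathbb E_{\pi^i,b}[(\partial f_t)^2]$, this gives
$$\mathbb E_b[f_t]+\frac{D_t}{2at}\le\frac{16L_T}{at}+\frac a8+\frac{14\eta'}a.\tag{9}$$

**One good round.** Let $G_t=\mathbb E_{\pi^t}[f_t]-\mathbb E_b[f_t]$. Since $B\ge R$, (5) implies $\sum_{t\le T}G_t^2/(1+D_t)\le S$. Hence some $t\ge T/2$ has $G_t^2\le2S(1+D_t)/T$. For this $t$, AM–GM and $t\le T$ give
$$G_t\le\frac{1+D_t}{2at}+aS.$$
Add this to (9). The terms $\mathbb E_b[f_t]$ and $D_t/(2at)$ cancel, leaving
$$\frac\beta B\mathrm{KL}(\pi^t\|\pi_\beta)=\mathbb E_{\pi^t}[f_t]\le\frac{16L_T+\frac12}{at}+a\Big(S+\frac18\Big)+\frac{14\eta'}a\le36\sqrt{\frac{SL_T}T}+17\eta'\sqrt{ST}.$$
The last step uses $t\ge T/2$, $S\ge1$ and $L_T\ge\log2$. By (1), the output has the smallest divergence among the iterates, so
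$$\mathrm{KL}(\hat\pi\|\pi_\beta)\le\frac{72R}\beta\sqrt{\frac{SL_T}T}+17\eta\sqrt{ST}.\tag{10}$$

**From divergence to sharpness.** Fix $x\in\operatorname{supp}\mu$. Let $F$ be the set of responses that miss at $x$, and let $\kappa(x)\ge0$ be the KL divergence from $\hat\pi(\cdot\mid x)$ to $\pi_\beta(\cdot\mid x)$. Since $b(Y^\star(x)\mid x)\ge1/|\mathcal Y|$, (4) and the bound on $\beta$ give $\pi_\beta(F\mid x)\le\delta/2$. By Jensen's inequality,
$$\hat\pi(F\mid x)\log2-\kappa(x)=\mathbb E_{y\sim\hat\pi(\cdot\mid x)}\log\frac{2^{\mathbf 1_F(y)}\pi_\beta(y\mid x)}{\hat\pi(y\mid x)}\le\log\big(1+\pi_\beta(F\mid x)\big)\le\frac\delta2.$$
Whenever $\hat\pi(F\mid x)\ge\delta$, this forces $\kappa(x)\ge\delta(\log2-\frac12)\ge\delta/6$. Thus $\mathrm{err}_\delta(\hat\pi)\le6\,\mathrm{KL}(\hat\pi\|\pi_\beta)/\delta$, and (10) completes the proof. ∎
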